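# TRAJECTORIES AND EXCEPTIONAL SETS FOR THE MULTIDIRECTIONAL MEAN VALUE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the weak invariance theorem for bounded upper semicontinuous differential inclusions with closed convex values holds in reflexive Banach spaces, with no compactness hypothesis, once a set of times of arbitrarily small measure is discarded. It follows that the mean value points of a Lipschitz function, in the Dini form of the Clarke–Ledyaev inequality, occupy a definite portion of one Lipschitz arc. It also follows that Lipschitz multifunctions on an interval with closed values have selections of bounded variation. Each of these three statements characterizes reflexivity. For Lipschitz functions on Hilbert space, and nonzero directions generating a solid cone, we then determine the sets which the mean value point can be made to avoid: among all sets in the Dini form, among closed sets in the proximal form, and among $F_\sigma$ sets in the finite-dimensional Fréchet form. A planar example shows that the last two criteria fail for $F_\sigma$ and $G_\delta$ sets respectively.

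**Résumé.** On démontre, sans compacité, un théorème d'invariance faible valable hors d'un ensemble de temps de petite mesure, et qui caractérise les espaces réflexifs. On l'applique aux ensembles exceptionnels de l'inégalité multidirectionnelle de la moyenne pour les fonctions lipschitziennes.

## 1. INTRODUCTION

If $f$ is Lipschitz on $[0,1]$ and $r<f(1)-f(0)$, then $f'>r$ on a set of positive measure. The mean value point can therefore be chosen outside any prescribed null set. Clarke and Ledyaev [5] extended the mean value inequality to the case in which one endpoint is replaced by a closed bounded convex set $Y$ in a Hilbert space. Their theorem produces one point. We ask how many such points there must be, and which sets they can be made to avoid.

One would like to answer by following a trajectory along which $f$ rises only at mean value points. Remark 6.1 of [5] points out that descent trajectories are not at hand for nonsmooth functions. When $Y$ is not compact, they may fail to exist at all. We shall prove that they exist nevertheless in the sense of Lusin, that is, off a set of times of small measure.

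Exact weak invariance is classical in finite dimensions [7], and extends to Banach spaces under compactness assumptions [4]. Without them, Clarke, Ledyaev and Radulescu [6] obtain approximate trajectories, which stay near the given set but need not lie in it; see also [13]. Likewise, the selection theorems of Hermes [9] and of Belov and Chistyakov [2] require compact values, and that of Kupka [12] locally finite-dimensional ones. Hamamdjiev, Ivanov and Zlateva [8] obtain a Dini mean value point in any Banach space. For differentiable functions on $\mathbb R^n$, a nonempty preimage of an open set under the gradient has positive linear measure (Buczolich; see [10]). We know of no earlier result that places a set of mean value points of positive length on an arc when $Y$ is not compact. No argument valid in all Banach spaces can do so, as we shall see.

The invariance theorem is proved in Section 2 and applied to mean value points in Section 3. Section 4 treats selections and shows that reflexivity is necessary. Section 5 characterizes the exceptional sets, and Section 6 gives the planar example. Section 7 concerns removable sets for generalized solutions of first-order equations.

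Throughout, $X$ is a real Banach space, $H$ a Hilbert space, and $B$ the closed unit ball. Products carry the maximum norm unless they are used as Hilbert spaces. We write $d$ for distance, $|T|$ for Lebesgue measure, and $[x,Y]$ for the convex hull of $\{x\}\cup Y$. An *arc* is the indefinite integral of a bounded strongly measurable function on a compact interval. As in [5], $\partial^\pi f$ is the proximal subdifferential, and
$$\underline Df(z;E):=\liminf_{s\downarrow0,\ \delta\downarrow0}\ \inf_{e\in E+\delta B}\frac{f(z+se)-f(z)}{s}.$$

We use two results of [5, Theorems 2.1 and 3.1]. In both, $f:H\to(-\infty,\infty]$ is lower semicontinuous and finite at $x$, and $E$ is nonempty, closed, bounded and convex.

**(A)** Let $f$ be bounded below on $[x,x+E]+\delta B$, and let $r<\inf_{x+E+\delta B}f-f(x)$, for some $\delta>0$. Then for any $\epsilon>0$ there are $z\in[x,x+E]+\epsilon B$ and $\zeta\in\partial^\pi f(z)$ with $\inf_E\langle\zeta,\cdot\rangle>r$.

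**(B)** If $\underline Df(x;E)>r$, there are points $z$ arbitrarily near $x$ and $\zeta\in\partial^\pi f(z)$ with $\inf_E\langle\zeta,\cdot\rangle>r$.

We also use two facts about reflexive spaces [15]. They have an equivalent norm which is Fréchet differentiable off the origin, and each closed bounded convex subset is the closed convex hull of its strongly exposed points.

## 2. THE MAIN RESULT

Let $K\subset[0,1]\times X$ be closed, with sections $K_t$. Let $F$ map $K$ to the nonempty closed convex subsets of $X$. We assume that $D:=\overline{\rm co}\,F(K)$ is bounded, and that $F$ is upper semicontinuous: given $p\in K$ and $\delta>0$, we have $F(q)\subset F(p)+\delta B$ for $q\in K$ near $p$. The tangency condition below is of the kind used in [4].

**Theorem 2.1.** *Let $X$ be reflexive, and suppose that*
$$\liminf_{s\downarrow0}\frac{d\big(z+sF(t,z),K_{t+s}\big)}{s}=0\qquad\text{for all }(t,z)\in K,\ t<1.\tag{2.1}$$
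*Then for any $x\in K_0$ and $\epsilon>0$ there exist an arc $\alpha:[0,1]\to X$, with $\alpha(0)=x$ and $\dot\alpha\in D+\epsilon B$ a.e., and a closed set $T\subset[0,1]$, with $|T|>1-\epsilon$, such that*
$$\alpha(t)\in K_t\ \text{ for all }t\in T,\qquad \dot\alpha(t)\in F(t,\alpha(t))\ \text{ for almost all }t\in T.$$

In Hilbert space this gives trajectories for the weakly monotone functions of [5, Section 6], without the compactness assumed there.

**Corollary 2.1.** *Let $D\subset H$ be nonempty, closed, bounded and convex. Let $f:H\to(-\infty,\infty]$ be lower semicontinuous, with $\inf_D\langle\zeta,\cdot\rangle\le0$ for each of its proximal subgradients $\zeta$. If $f(x)<\infty$ and $\epsilon>0$, there is an arc $\alpha$ on $[0,1]$, with $\alpha(0)=x$ and $\dot\alpha\in D+\epsilon B$ a.e., such that $f(\alpha(t))\le f(x)+\epsilon$ outside a set of measure less than $\epsilon$.*

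Indeed, (B) gives $\underline Df(z;D)\le0$ wherever $f$ is finite. This yields (2.1) for $K_t=\operatorname{epi}f$ and $F=D\times\{0\}$.

*Remark 2.1.* Some times must be discarded, even in $\ell_2$. Let $K_t$ be the closure of $\{(t+1/n)e_n:n\ge1\}$, and let $F=B$. Then (2.1) holds. But a continuous selection of $K_t$ has a constant index $n$ for $t>0$, so it cannot start at $0\in K_0$.

The idea of the proof is as follows. Polygons with vertices in $K$ are easy to find, but each refinement may set off in a new direction. We call a step stable if further refinements can be made to follow it. If all short steps from a point have velocity near an exposed point of the velocity set, they are stable. If not, we can do without velocities near that exposed point. Weak compactness lets us go on cutting the velocity set until almost all the time is spent in stable steps.

*Proof of Theorem 2.1.* For $p=(t,z)$ and $q=(t',z')$ with $t<t'$, write $t(p)=t$. The *duration* of the pair is $s(p,q)=t'-t$, and its *velocity* is $v(p,q)=(z'-z)/(t'-t)$.

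A *web* over $[a,b]$ in a reflexive space $Z$ is a set $W\subset[a,b]\times Z$ with relations $\prec_\delta$, $0<\delta\le\delta_0$, which grow with $\delta$ and have the following properties. A pair $p\prec_\delta q$ is called a *$\delta$-step*.

- **(W1)** Each $\prec_\delta$ is transitive. Steps have positive duration, and their velocities form a bounded set.
- **(W2)** If $p_1\prec_\delta p_2\prec_\delta\cdots$, then the limit $p$ of this sequence lies in $W$, and $p_i\prec_\delta p$ for all $i$.
- **(W3)** For each $\delta$, every $p\in W$ with $t(p)<b$ is the origin of $\delta$-steps of arbitrarily short duration.

A *subweb* is a web whose points and $\delta$-steps are among those of $W$; its interval and its $\delta_0$ may be smaller. A totally ordered set of points has either a greatest element or a cofinal increasing sequence. Hence (W2) allows us to apply Zorn's lemma to any relatively closed part of $W$.

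**Lemma 1.** *For $p\in W$, $t\in(t(p),b]$ and any $\delta\le\delta_0$, some $\delta$-step from $p$ ends at time $t$.*

To see this, take a maximal $q$ subject to $p\preceq_\delta q$ and $t(q)\le t$. By (W3), $t(q)=t$.

For a nonempty closed bounded convex set $Q\subset Z$, let $W|Q$ be obtained by keeping only the $\delta$-steps with velocity in $Q+\delta B$. This set is closed and convex, so (W1) and (W2) persist. We call $Q$ *admissible* if (W3) persists too. It is enough to test small $\delta$, and the notion is unchanged by an equivalent renorming. The next proof is an aiming argument in the manner of Blackwell [3].

**Lemma 2.** *The intersection $Q$ of a family of admissible sets, totally ordered by inclusion, is admissible.*

By weak compactness $Q$ is nonempty. We may assume the norm Fréchet differentiable. Fix $\delta$, a point $p=(t_0,z_0)\in W$, and $\sigma>0$ with $t_0+\sigma\le b$. Let $q=(t_0+s,z_0+\xi)$ be maximal subject to
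$$p\preceq_\delta q,\qquad s\le\sigma,\qquad d(\xi,sQ)\le\delta(\sigma+s)/2.\tag{2.2}$$
If $s=\sigma$, then $v(p,q)\in Q+\delta B$, which is what we need.

Suppose that $s<\sigma$. The last relation in (2.2) is then an equality, since otherwise any short step from $q$ would contradict maximality. In particular $s>0$. Choose $w_0\in Q$ with $d(\xi,sQ)=\|\xi-sw_0\|>0$, and let $\varphi$ be the derivative of the norm at $\xi-sw_0$. Then $\|\varphi\|=1$ and $\varphi\le\varphi(w_0)$ on $Q$.

By weak compactness, $\varphi<\varphi(w_0)+\delta/8$ on some member $Q'$ of the family. There are $(\delta/8)$-steps from $q$ of arbitrarily small duration $h$ and with velocity $w\in Q'+(\delta/8)B$. For these,
$$d(\xi+hw,(s+h)Q)\le\|\xi-sw_0+h(w-w_0)\|\le d(\xi,sQ)+h\delta/4+o(h).$$
This contradicts maximality and proves Lemma 2.

A step $(p,q)$ is called *$\eta$-stable* if $s(p,q)\le\eta$ and there is a subweb over $[t(p),t(q)]$, containing $p$, in which every finite chain of steps $p=p_0,p_1,\dots,p_n$ satisfies
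$$\sum_i s(p_{i-1},p_i)\,\|v(p_{i-1},p_i)-v(p,q)\|\le\eta\,s(p,q).\tag{2.3}$$

**Lemma 3.** *Let $W$ be a web over $[a,b]$ in $X$ whose $\delta$-steps have velocities in $D+\delta B$. Given $p\in W$, $t\in(t(p),b]$, $\eta>0$ and $\delta\le\delta_0$, there is a finite chain of $\delta$-steps from $p$ to time $t$ in which the $\eta$-stable steps take up at least the fraction $1-2\delta$ of the time.*

For $p\prec_\delta q$, let $\tau_\delta(p,q)$ be the supremum, over finite chains of $\delta$-steps from $p$ to $q$, of the total duration of their $\eta$-stable steps. This function is superadditive along chains and grows with $\delta$. On $\widehat W=W\times\mathbb R$ define
$$(p,y)\prec_\delta(q,y')\iff p\prec_\delta q\ \text{ and }\ 0\le y'-y\le\tau_\delta(p,q).$$
This is a web in $X\times\mathbb R$, invariant under translations of $y$, for which $D\times[0,1]$ is admissible. It suffices to show that $D\times\{1\}$ is admissible. For then Lemma 1 gives a step $p\prec_\delta q$ ending at time $t$ with $\tau_\delta(p,q)\ge(1-\delta)s(p,q)$.

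By Lemma 2 and Zorn's lemma, there is a minimal admissible $Q$ with $D\times\{1\}\subset Q\subset D\times[0,1]$. Suppose that $Q\ne D\times\{1\}$. Then some $w^*\in Q\setminus(D\times\{1\})$ is strongly exposed by a functional $\varphi$ of norm one. Put $m=\varphi(w^*)$. For a suitable constant $C$,
$$\|w-w^*\|\le\eta/4+C(m-\varphi(w))\qquad\text{for all }w\in Q.\tag{2.4}$$
Choose $\kappa>0$ so that $\varphi\le m-\kappa$ on $D\times\{1\}$ and $(1+3C)\kappa\le\eta/4$. We shall contradict minimality by showing that
$$Q':=\{w\in Q:\varphi(w)\le m-\kappa\}$$
is admissible.

Fix $(p,y)$ with $t(p)<b$, and $\delta\le\min(\kappa,\delta_0)$. If $\widehat W|Q$ has arbitrarily short $\delta$-steps from $(p,y)$ whose velocities satisfy $\varphi\le m-2\kappa$, then these velocities lie in $Q'+\delta B$, as required.

Otherwise, for every small $\sigma\le\eta$, all $\delta$-steps of $\widehat W|Q$ from $(p,y)$ of duration at most $\sigma$ have $\varphi>m-2\kappa$. Let $W'$ be the subweb of $W$ over $[t(p),t(p)+\sigma]$ whose $\delta'$-steps, for $\delta'\le\delta$, are the projections of those of $\widehat W|Q$. It is a web because, by translation invariance, its chains lift to chains of $\widehat W|Q$.

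Consider a chain of $W'$ starting at $p$, with durations $s_i$ and lifted velocities $w_i\in Q+\delta B$. Put $s=\sum s_i\le\sigma$. By transitivity, $\sum s_i\varphi(w_i)>s(m-2\kappa)$. Hence (2.4) gives
$$\sum s_i\|w_i-w^*\|\le s\big(\eta/4+\delta+C(2\kappa+\delta)\big)\le\eta\sigma/2.$$
By Lemma 1 there is a step $(p,q)$ of $W'$ of duration $\sigma$. The last estimate applies to this single step too, so its lifted velocity is within $\eta/2$ of $w^*$. Thus (2.3) holds, and $(p,q)$ is $\eta$-stable. Consequently $(p,y)\prec_\delta(q,y+\sigma)$, and this step has velocity in $(D+\delta B)\times\{1\}\subset Q'+\delta B$. Lemma 3 is proved.

We return to the theorem, assuming $\epsilon\le1$. Put $R=1+\sup_D\|\cdot\|$ and
$$F_s(p)=\overline{\rm co}\bigcup\{F(p'):p'\in K,\ \|p'-p\|\le Rs\}.$$
For $p,q\in K$ with $t(p)<t(q)$ and $\delta\le\epsilon$, declare $p\prec_\delta q$ if $v(p,q)\in F_{s(p,q)}(p)+\delta B$. A step $(p,q)$ of duration $s$ has $\|q-p\|\le Rs$, so that $F_{s'}(q)\subset F_{s+s'}(p)$. This gives (W1). The closedness of $K$ gives (W2), and (2.1) gives (W3).

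Set $\theta_k=2^{-k-3}\epsilon$ and $\eta_k=\epsilon\theta_k/2$. We construct polygons $\alpha_k$ and finite families $\mathcal J_k$ of nonoverlapping closed intervals. Over each $J\in\mathcal J_k$, the graph of $\alpha_k$ will be the segment joining the ends of an $\eta_k$-stable $\theta_k$-step. Let $T_k$ be the union of $\mathcal J_k$. Lemma 3, with $p=(0,x)$, $t=1$ and $\delta=\theta_0$, provides $\alpha_0$ and $\mathcal J_0$ with $|T_0|\ge1-2\theta_0$.

Given $J=[c,d]\in\mathcal J_k$, put $d'=d-\theta_k|J|$. Apply Lemma 3 to the subweb which makes the step over $J$ stable, with $\eta=\eta_{k+1}$ and some $\delta\le\theta_{k+1}$. We obtain a chain from $(c,\alpha_k(c))$ to time $d'$. Let $\alpha_{k+1}$ follow this chain on $[c,d']$ and return affinely to $\alpha_k(d)$ on $[d',d]$. Put the intervals of the $\eta_{k+1}$-stable steps into $\mathcal J_{k+1}$. Off $T_k$, let $\alpha_{k+1}=\alpha_k$.

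By (2.3), the integral of $\|\dot\alpha_{k+1}-\dot\alpha_k\|$ over $[c,d']$ is at most $\eta_k|J|$. The same bound then holds over $[d',d]$, where the velocity therefore changes by at most $\eta_k/\theta_k=\epsilon/2$. Hence
$$\dot\alpha_{k+1}\in D+\epsilon B,\qquad\|\dot\alpha_{k+1}-\dot\alpha_k\|_{L^1}\le2\eta_k,\qquad|T_k\setminus T_{k+1}|\le2\theta_k.$$
Thus $\alpha_k$ converges uniformly to an arc $\alpha$, and $\dot\alpha_k\to\dot\alpha$ a.e. The closed set $T=\bigcap T_k$ has measure at least $1-6\theta_0>1-\epsilon$.

For $t\in T$, let $p_k\in K$ be the origin of a step of stage $k$ whose interval contains $t$. Then $p_k\to(t,\alpha(t))$, so $\alpha(t)\in K_t$. For almost every $t\in T$ we have $\dot\alpha_k(t)\in F_{\eta_k}(p_k)+\theta_kB$ for all $k$. Upper semicontinuity now gives $\dot\alpha(t)\in F(t,\alpha(t))$. $\square$

## 3. MEAN VALUE POINTS ALONG AN ARC

Let $Y\subset X$ be nonempty, closed, bounded and convex, let $E=Y-x$, and let $f:X\to\mathbb R$ be Lipschitz. Put $m=\inf_Yf-f(x)$. Let $M$ satisfy
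$$f(z+se)-f(z)\le Ms\qquad\text{whenever }e\in E,\ s>0\text{ and }z,\,z+se\in[x,Y].$$
Note that $M\ge m$.

**Theorem 3.1.** *Let $X$ be reflexive, $r<m$ and $\epsilon>0$. There exist an arc $\alpha$ on $[0,1]$, with $\alpha(0)=x$ and $\dot\alpha\in E+\epsilon B$ a.e., and a compact set $T'\subset[0,1]$, with*
$$|T'|>\frac{m-r}{M-r}-\epsilon,$$
*such that $\alpha(t)\in x+tE$ and $\underline Df(\alpha(t);E)>r$ for all $t\in T'$.*

*Proof.* By increasing $r$ slightly, we need only obtain $\underline Df\ge r$. The function
$$u(t,z)=\inf\{f(z+se)-r(t+s):e\in E,\ 0\le s\le1-t\}$$
is Lipschitz. Since $E$ is convex, $u$ is nondecreasing in each direction $(1,e)$ with $e\in E$. Moreover $u(0,x)\le f(x)$, while $u(1,\cdot)\ge f(x)+m-r$ on $Y$.

Let $A$ be the closed set on which $u(t,z)=f(z)-rt$. If $(t,z)\in A$ and $t<1$, then $f(z+se)\ge f(z)+rs$ for $e\in E$ and $s\le1-t$. As $f$ is Lipschitz, this gives $\underline Df(z;E)\ge r$.

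We apply Theorem 2.1 in $X\times\mathbb R$, with
$$K=\{(t,z,u(t,z)):z\in x+tE\},\qquad F=\begin{cases}E\times[0,M-r]&\text{over }A,\\E\times\{0\}&\text{elsewhere.}\end{cases}$$
Over $A$, condition (2.1) follows from
$$0\le u(t+s,z+se)-u(t,z)\le f(z+se)-f(z)-rs\le(M-r)s.$$
At a point off $A$, all nearly minimizing pairs $(s',e)$ in the definition of $u$ have $s'\ge s_0$, for some $s_0>0$. For $s\le s_0$ they satisfy
$$u(t,z)\le u(t+s,z+se)\le f(z+s'e)-r(t+s'),$$
and the right side is arbitrarily close to $u(t,z)$. So (2.1) holds there too.

With a small parameter $\epsilon'$, we obtain an arc $(\alpha,y)$ starting at $(x,u(0,x))$, and a set $T$. Let $T'=\{t\in T:(t,\alpha(t))\in A\}$ and $t_1=\max T>1-\epsilon'$. Since $y(t_1)=u(t_1,\alpha(t_1))$, we have
$$m-r-C\epsilon'\le y(t_1)-y(0)\le(M-r)|T'|+(M-r+\epsilon')\epsilon',$$
where $C$ does not depend on $\epsilon'$. It remains to take $\epsilon'$ small and remove from $T'$ a small neighborhood of $1$. $\square$

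*Remark 3.1.* The constant is best possible. Take $X=\mathbb R$, $x=0$ and $Y=\{1\}$, and let $f$ have slope $M$ up to the point $(m-r)/(M-r)$ and slope $r$ after it.

## 4. SELECTIONS, AND THE ROLE OF REFLEXIVITY

**Theorem 4.1.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is reflexive;*

(b) *the conclusion of Theorem 2.1 holds in $X$ whenever its other hypotheses do;*

(c) *the same is true of Theorem 3.1;*

(d) *every multifunction $\Gamma$ from $[0,1]$ to the nonempty closed subsets of $X$ which is Lipschitz for the Hausdorff distance has a selection of bounded variation.*

*When these hold and $\Gamma$ has Lipschitz rank $L$, the selection can be given any initial value in $\Gamma(0)$ and variation arbitrarily close to, or less than, $L$.*

*Proof.* Let $X$ be reflexive; only (d) remains to be proved. Fix $\epsilon\in(0,1/2)$, and apply Theorem 2.1 with $F=LB$ on any subinterval $[c,d]$. It gives an $(L+\epsilon)$-Lipschitz arc from any point of $\Gamma(c)$. This arc selects $\Gamma$ on a closed set containing $c$ whose complement has measure less than $\epsilon(d-c)$. Call the components of that complement *gaps*.

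Let $\gamma_0$ be such an arc on $[0,1]$. To obtain $\gamma_{n+1}$, replace $\gamma_n$ on each gap of stage $n$, with left end $c$, by such an arc starting at $\gamma_n(c)$. The gaps of stage $n$ have total length at most $\epsilon^{n+1}$. Hence $\gamma_{n+1}-\gamma_n$ has variation at most $4(L+\epsilon)\epsilon^{n+1}$, and the $\gamma_n$ converge to a function $\gamma$ of variation at most $(L+\epsilon)(1+8\epsilon)$.

If $t$ lies in a gap at every stage, the left ends $c_n$ of these gaps tend to $t$, and $\gamma_n(c_n)\to\gamma(t)$. Since $\Gamma$ has closed graph, $\gamma(t)\in\Gamma(t)$. For other $t$ this holds by construction.

Now let $X$ be nonreflexive, and write $X=\mathbb R\times X_0$. By [14], the nonreflexive space $X_0$ contains a basic sequence $(x_n)_{n\ge0}$, bounded by some $R$, on which a functional $\ell\in X_0^*$ is identically $1$. For $t\in\mathbb R$ define the closed set
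$$\Gamma(t)=\Big\{z=\sum a_nx_n:\ a_n\in2^{-n}\mathbb Z,\ \ell(z)=t\Big\}.$$
The binary expansion of $s$ gives an element of $\Gamma(s)$ of norm at most $R|s|$. Translation by it carries $\Gamma(t)$ onto $\Gamma(t+s)$, so $\Gamma$ is Lipschitz of rank $R$.

We claim that $\Gamma$ has no Lipschitz selection $\gamma$ on any compact set $T$ of positive measure. Suppose it has one, and let $P_n$ be the basis projections. The functions $\ell(P_n\gamma(t))$ have a common Lipschitz rank $L'$ on $T$, and converge to $t$. Each takes finitely many values, so for $t_1<t_2$ in $T$ its increment is at most $L'|[t_1,t_2]\setminus T|$. In the limit,
$$t_2-t_1\le L'\,|[t_1,t_2]\setminus T|,$$
which is impossible near a density point of $T$.

The claim refutes (b), with $F=RB$. It also refutes (d), since a function of bounded variation is Lipschitz on some compact set of positive measure.

For (c), take $x=0$, $Y=\{1\}\times(R+1)B$ and $f(t,z)=t+2d(z,\Gamma(t))$. Then $m\ge1$. Suppose that $z\notin\Gamma(t)$. For small $s$, choose $k\in\Gamma(t)$ with $\|z-k\|\le d(z,\Gamma(t))+s^2$, and $k'\in\Gamma(t+s)$ with $\|k'-k\|\le Rs$. The direction
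$$e=\frac{k'-k}{s}+\frac{k-z}{\|k-z\|}$$
satisfies $d(z+se,\Gamma(t+s))\le\|z-k\|-s$. Thus $\underline Df(\cdot\,;Y)\le-1$ off the graph of $\Gamma$. The conclusion of Theorem 3.1 for $r=0$ would then contradict the claim. $\square$

## 5. EXCEPTIONAL SETS

Let $E\subset H$ be closed, bounded and convex, with $0\notin E$. Suppose that the closed cone $\mathcal C=\bigcup_{s\ge0}sE$ has nonempty interior. An arc $\alpha$ is *timelike* if $\dot\alpha+cB\subset\mathcal C$ a.e., for some $c>0$. A set $N$ is *arc-null* if, for each timelike $\alpha$, the set $\alpha^{-1}(N)$ contains no compact set of positive measure. For Borel $N$ this says that $|\alpha^{-1}(N)|=0$.

Given $f$ and $r$, we call $z$ a *Dini point* if $\underline Df(z;E)>r$. We call it a *Fréchet point* (respectively, a *proximal point*) if some Fréchet (proximal) subgradient $\zeta$ at $z$ has $\inf_E\langle\zeta,\cdot\rangle>r$. Proximal points are Fréchet points, and Fréchet points are Dini points.

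A set $N$ is *negligible*, in one of these three senses, if the following holds. Whenever $f:H\to\mathbb R$ is Lipschitz, $x\in H$, $s,\epsilon>0$ and
$$rs<\inf_{x+sE}f-f(x),$$
the set $[x,x+sE]+\epsilon B$ contains a point of the corresponding kind which is not in $N$.

**Theorem 5.1.** (a) *An arbitrary set is Dini-negligible if and only if it is arc-null.*

(b) *A closed set is proximal-negligible if and only if it is arc-null.*

(c) *When $H=\mathbb R^n$, an $F_\sigma$ set is Fréchet-negligible if and only if it is arc-null.*

*Proof.* We begin with necessity, in all three cases. Let $\alpha$ be timelike on $[0,1]$, and let $\alpha(T)\subset N$, where $T$ is compact and $|T|>0$. Define
$$f(z)=-\big|\{t\in T:\alpha(t)\in z+\mathcal C\}\big|.\tag{5.1}$$
For $t<t'$ we have $\alpha(t')-\alpha(t)+c(t'-t)B\subset\mathcal C$. It follows that $f$ is Lipschitz of rank $1/c$. It is also nondecreasing in the directions of $\mathcal C$.

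Let $z\notin\alpha(T)$. If there is a least $t_0\in T$ with $\alpha(t_0)\in z+\mathcal C$, then $f$ is constant on the segment from $z$ to $\alpha(t_0)$. If there is none, $f$ vanishes on $z+\mathcal C$. In either case $\underline Df(z;E)\le0$. On the other hand, for $x=\alpha(0)$ we have $f(x)=-|T|$. Since $E$ is separated from $0$, we have $f=0$ on $x+sE$ for large $s$. So negligibility fails for $r=0$.

For sufficiency we may take $s=1$. Fix $e_0\in E\cap\operatorname{int}\mathcal C$, and for small $\lambda>0$ put $E'=(1-\lambda)E+\lambda e_0$. Then $E'\subset E$, and $E'+2\rho B\subset\mathcal C$ for some $\rho>0$. If $f$ has Lipschitz rank $L$, replacing $E$ by $E'$ changes $\underline Df$ and $\inf\langle\zeta,\cdot\rangle$ by at most $\lambda L\operatorname{diam}E$. After increasing $r$ slightly, we may therefore work with $E'$.

The arc given by Theorem 3.1 for $Y=x+E'$ and small $\epsilon$ is timelike, so $\alpha(T')\not\subset N$. This proves (a). If $N$ is closed, (B) gives a proximal point outside $N$ near any Dini point outside $N$. This proves (b).

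For (c), put $h(\zeta)=\min_{E'}\langle\zeta,\cdot\rangle$, a concave and superadditive function. The next lemma uses the width functions of Alberti, Csörnyei and Preiss; see [1].

**Lemma 4.** *There is a constant $C$ with the following property. If $S$ is compact and arc-null, $G\supset S$ is open and $\eta>0$, then some smooth $\omega$ supported in $G$ satisfies*
$$0\le\omega\le\eta,\qquad\|\nabla\omega\|\le C,\qquad h(\nabla\omega)\ge-\eta\ \text{ everywhere},\qquad h(\nabla\omega)>1\ \text{ on }S.$$

Let $U\supset S$ be bounded and open. Let $w(z)$ be the supremum of $|\gamma^{-1}(U)|-\sigma$, over $\sigma\ge0$ and over arcs $\gamma$ with velocities in $E'+\rho B$ which end at $z+\sigma e_0$. These arcs are timelike, and the time between their first and last visits to $U$ is bounded. By the Arzelà–Ascoli theorem, $w\to0$ uniformly as $U$ shrinks to $S$.

Prolonging arcs shows that $w\ge0$ is nondecreasing in the directions of $E'+\rho B$. Also $w(z+\sigma e_0)\le w(z)+\sigma$, with equality when the segment from $z$ to $z+\sigma e_0$ lies in $U$. Hence $w$ is Lipschitz of rank $1/\rho$. Almost everywhere we have $h(\nabla w)\ge0$, and on $U$ we have $h(\nabla w)\ge\rho/\|e_0\|$. Now mollify $w$, and multiply by $2\|e_0\|/\rho$ and by a cutoff function for $S\subset G$ chosen before $U$. For small $U$ this proves the lemma.

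Write $N$ as an increasing union of compact sets $S_j$. We add up functions of the above kind, in the spirit of [11]. Fix $j$ and an integer $m$. Starting with $G_0=\mathbb R^n$ and a bounded open $G_1\supset S_j$, choose successively, for $i\le m$:

- $\omega_i$ as in Lemma 4, for $G=G_i$ and $\eta=2^{-i}\min\{1,d(G_i,\mathbb R^n\setminus G_{i-1})\}$;
- an open set $G_{i+1}\supset S_j$ with closure in $G_i\cap\{h(\nabla\omega_i)>1\}$.

The average $\chi_j=m^{-1}\sum_{i\le m}\omega_i$ satisfies $0\le\chi_j\le1/m$ and $h(\nabla\chi_j)\ge-1/m$. On $S_j$ it satisfies $h(\nabla\chi_j)>1$.

Given $z$, let $p\le m$ be the largest index with $z\in G_p$. Then $m\,h(\nabla\chi_j(z))\ge p-2$. For $i\ge p+2$ we have $0=\omega_i(z)\le\omega_i(y)\le2^{-i}\|y-z\|$ for all $y$. The other $\omega_i$ have rank $C$. Consequently
$$|\chi_j(y)-\chi_j(z)|\le\Big(C\,h(\nabla\chi_j(z))+\frac{3C+1}{m}\Big)\|y-z\|.\tag{5.2}$$

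Take $m=m_j$ with $\sum1/m_j<\beta$, where $\beta$ is small, and let $\chi=\sum\chi_j$. By (A), the continuous function $f-\chi$ has a proximal subgradient $\zeta$ with $h(\zeta)>r+\beta$, at a point $z\in[x,x+E']+\epsilon B$.

If $\sum h(\nabla\chi_j(z))=\infty$, Fatou's lemma shows that $\chi$ has derivative $+\infty$ at $z$ in the direction $e_0$. As $f$ is Lipschitz, $f-\chi$ could then have no subgradient at $z$. So the series converges, and in particular $z\notin N$. By (5.2) and dominated convergence, $\chi$ is Fréchet differentiable at $z$, with $h(\nabla\chi(z))\ge-\beta$. Thus $\zeta+\nabla\chi(z)$ is a Fréchet subgradient of $f$ at $z$ on which $h>r$. $\square$

## 6. A COUNTEREXAMPLE IN THE PLANE

The restrictions on $N$ in (b) and (c) are real ones. Let $E=\{1\}\times[-1,1]$, and denote points of $\mathbb R^2$ by $(t,z)$.

**Theorem 6.1.** *There is a Lipschitz function $f$ on $\mathbb R^2$, with $f(0,0)=0$ and $f(1,\cdot)\ge1$, whose Fréchet points for $r=0$ all lie in a purely unrectifiable $G_\delta$ set $N$. Consequently some arc-null $G_\delta$ set is not Fréchet-negligible, and some arc-null $F_\sigma$ set is not proximal-negligible.*

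*Proof.* For $k\ge2$ put $\ell_k=4^{-k^2}$ and $\delta_k=\ell_k/k$. Let
$$C=\Big\{c=\sum_{k\ge2}j_k\delta_k:\ j_k\in\mathbb Z,\ |j_k|\le k\Big\}.$$
Since $\sum_{i>k}\ell_i\le\delta_k/256$, the digits $j_k$ are continuous functions of $c$, and $C$ is a compact null set. Two points of $C$ with different $k$-th digits are separated by a gap of $C$ longer than $\delta_k/2$. Put $\varepsilon_k(c)=(-1)^{j_k}$.

Let $r_k$ have period $\ell_k$ and take the values $1,-1,-1,1$ on the successive quarters of $[0,\ell_k)$. Put
$$R_k(t)=\int_0^tr_k,\qquad S_k(t,c)=\sum_{i=2}^k\frac{\varepsilon_i(c)r_i(t)}{i}.$$
The $r_k$ are independent signs on $[0,1]$. So $S_k(\cdot,c)$ converges in $L^2_{\rm loc}$ to a function $S(\cdot,c)$ which depends continuously on $c$. With $\phi(u)=\frac32+\frac1\pi\arctan u\in(1,2)$, define
$$g(t,c)=2\sum_k\frac{j_k^2\delta_k}{k}+\int_0^t\phi(S(s,c))\,ds,\qquad f(t,z)=\min_{c\in C}g(t+|z-c|,c).$$
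Then $f$ has rank $2$ in each variable and is nondecreasing in the directions of $E$. Also $f(0,0)=0$ and $f(1,\cdot)\ge1$.

If the minimum is attained at some $c\ne z$, then $f$ does not increase as $z$ moves toward $c$ at unit speed. Hence every Dini point for $r=0$ has the form $(t,c)$, with $c\in C$ and $f(t,c)=g(t,c)$.

Let $T_0$ be a null $G_\delta$ set containing the dyadic rationals. Call $(t,c)\in\mathbb R\times C$ *regular* if:

(i) $t\notin T_0$ and $\sup_k|S_k(t,c)|<\infty$;

(ii) for all large $n$, some $k\in(n,2n]$ has $\varepsilon_k(c)R_k(t)\ge\ell_k/8$.

The regular points form an $F_\sigma$ set. Let $N$ be its complement in $\mathbb R\times C$.

*Step 1: a regular point with $f(t,c)=g(t,c)$ is not a Fréchet point.* Take a large $k$ as in (ii). Let $c'=c\pm\delta_k\in C$ be obtained by changing $j_k$ by one, which reverses $\varepsilon_k$ only. With $Z=S-S_k$, we have
$$\phi(S(s,c))-\phi(S(s,c'))=\varepsilon_k(c)\,r_k(s)\,\Delta(s),$$
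where
$$\Delta=\phi(S_{k-1}+Z+1/k)-\phi(S_{k-1}+Z-1/k)\in[0,2/k].$$
On each period of $r_k$, the function $S_{k-1}$ is constant and $\Delta$ has period $\ell_{k+1}$. Complete periods of $r_k$ therefore contribute nothing to the integral of $r_k\Delta$.

The mean of $Z^2$ is less than $1/2$, so $|Z|\le1$ on half of each of its periods. On the period of $r_k$ containing $t$, the mean of $\Delta$ is thus at least $\mu/k$. Here $\mu>0$ is the minimum of $\phi'(u)$ for $|u|\le2+\sup_i|S_i(t,c)|$. For large $k$ we deduce that
$$\int_0^t\big[\phi(S(s,c))-\phi(S(s,c'))\big]ds\ge\frac\mu k\cdot\frac{\ell_k}8-\frac{2\ell_{k+1}}k\ge\frac{\mu\delta_k}{16}.$$

Recall that $f(t,c')\le g(t,c')$. If $|j_k|=k$, the one available neighbor $c'$ would satisfy $f(t,c')\le f(t,c)-3\delta_k$, which the Lipschitz rank forbids. So both neighbors lie in $C$, and
$$f(t,c+\delta_k)+f(t,c-\delta_k)-2f(t,c)\le\Big(\frac4k-\frac\mu8\Big)\delta_k.$$
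As this holds for infinitely many $k$, there is no Fréchet subgradient at $(t,c)$.

*Step 2: $N$ is null on every Lipschitz graph $z=\alpha(t)$.* By periodicity we may work on $[0,1]$. Let $\alpha$ have rank $L$, and let $T=\alpha^{-1}(C)$. Call a period $P$ of $r_k$ *bad* if $j_k(\alpha(\cdot))$ is not constant on $P\cap T$. Let $I_k$ be the union of the bad periods.

During a bad period, $\alpha$ crosses a gap longer than $\delta_k/2$. It therefore spends time at least $\delta_k/(8L)$ in the set $\{\delta_k/8<d(\cdot,C)<\delta_k/4\}$. These sets are disjoint for different $k$, and $\delta_k=\ell_k/k$. Hence $\sum|I_k|/k\le8L$, and so
$$\sum_k\frac{\mathbf 1_{I_k}(t)}{k}<\infty\qquad\text{for almost all }t.\tag{6.1}$$

Choose signs $\tilde\varepsilon_k(t)$, constant on each period of $r_k$, which agree with $\varepsilon_k(\alpha(t))$ on $T\setminus I_k$. The functions $\tilde\varepsilon_kr_k$ are independent symmetric signs, so $\sum\tilde\varepsilon_kr_k/k$ converges a.e. Together with (6.1), this gives (i) at $(t,\alpha(t))$ for almost every $t\in T$.

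The events $\{\tilde\varepsilon_kR_k\ge\ell_k/8\}$ are independent and have probability $1/4$. For almost every $t$, therefore, $n/4+o(n)$ of those with $k\in(n,2n]$ occur. By (6.1), only $o(n)$ of these indices have $t\in I_k$. This gives (ii), and completes Step 2.

A regular $C^1$ curve is locally a graph over the $t$-axis or over the $z$-axis, and $C$ is null. So $N$ is purely unrectifiable, and in particular arc-null.

Finally, the proximal points of $f$ form an $F_\sigma$ subset of $N$. Indeed, for each $i$, consider the points with a proximal subgradient $\zeta$ such that $\min_E\langle\zeta,\cdot\rangle\ge1/i$ and the proximal inequality holds with constant $i$ on the open ball of radius $1/i$. These points form a closed set. $\square$

## 7. REMOVABLE SETS FOR GENERALIZED SOLUTIONS

It is shown in [5, Section 8] that proximal, viscosity and minimax solutions coincide. They cease to be interchangeable when the equation is imposed only off an exceptional set. Consider
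$$u_t+\mathcal H(t,x,u,\nabla_xu)=0\qquad\text{in an open set }\Omega\subset\mathbb R\times H,\tag{7.1}$$
where $\mathcal H$ is continuous and has Lipschitz rank $\kappa>0$ in its last variable. Put $E=\{-1\}\times\kappa B$. Condition (a) below is the minimax inequality with velocities confined to $\kappa B$.

**Theorem 7.1.** *Let $u$ be locally Lipschitz, and let $N$ be arc-null for $E$. Then $u$ is a viscosity supersolution of (7.1) in $\Omega$ if one of the following holds:*

(a) *$\underline D(u-\langle q,x\rangle)(p;E)\le\mathcal H(p,u(p),q)$ for all $p\in\Omega\setminus N$ and $q\in H$;*

(b) *$N$ is closed, and $\zeta_t+\mathcal H(p,u(p),\zeta_x)\ge0$ for all $p\in\Omega\setminus N$ and $\zeta\in\partial^\pi u(p)$;*

(c) *$H=\mathbb R^n$, $N$ is an $F_\sigma$ set, and the inequality in (b) holds off $N$ for all Fréchet subgradients.*

*Proof.* Suppose that $(a,q)$ is a Fréchet subgradient at $p_0$ with $a+\mathcal H_0=-3c<0$, where $\mathcal H_0=\mathcal H(p_0,u(p_0),q)$. Let $f$ be a Lipschitz function equal to $u-\langle q,x\rangle$ near $p_0$. For small $s>0$,
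$$\inf_{p_0+sE}f-f(p_0)>s(\mathcal H_0+2c).$$
Theorem 5.1 gives a point $p\notin N$ of the appropriate kind for $r=\mathcal H_0+c$. We can take $p$ so near $p_0$ that $\mathcal H(p,u(p),q)<r$. In case (a) this is a contradiction.

In the other cases we obtain a subgradient $\zeta$ of $u$ at $p$ with $-\zeta_t-\kappa\|\zeta_x-q\|>r$. Then
$$\zeta_t+\mathcal H(p,u(p),\zeta_x)\le\zeta_t+\mathcal H(p,u(p),q)+\kappa\|\zeta_x-q\|<0,$$
again a contradiction. $\square$

Subsolutions are treated by passing to $-u$.

*Remark 7.1.* The hypotheses on $N$ are sharp for the equation $u_t+\kappa\|\nabla_xu\|=0$ on $\mathbb R\times H$. If $N$ is not arc-null, the function (5.1) is a viscosity subsolution everywhere, since it is nondecreasing along $E$. It satisfies the inequalities of (a), (b) and (c) off $N$, yet by (A) it is not a supersolution. Similarly, for $\kappa=1$ and $H=\mathbb R$, the function $f(-t,z)$ of Theorem 6.1 satisfies both viscosity inequalities off a purely unrectifiable $G_\delta$ set, and both proximal inequalities off a purely unrectifiable $F_\sigma$ set. It is nevertheless not a viscosity solution.

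## REFERENCES

1. G. Alberti and A. Marchese, *On the differentiability of Lipschitz functions with respect to measures in the Euclidean space*, Geom. Funct. Anal. **26** (2016), 1–66.
2. S. A. Belov and V. V. Chistyakov, *A selection principle for mappings of bounded variation*, J. Math. Anal. Appl. **249** (2000), 351–366.
3. D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. **6** (1956), 1–8.
4. O. Cârjă, M. Necula and I. I. Vrabie, *Necessary and sufficient conditions for viability for semilinear differential inclusions*, Trans. Amer. Math. Soc. **361** (2009), 343–390.
5. F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. **344** (1994), 307–324.
6. F. H. Clarke, Yu. S. Ledyaev and M. L. Radulescu, *Approximate invariance and differential inclusions in Hilbert spaces*, J. Dynam. Control Systems **3** (1997), 493–518.
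7. G. Haddad, *Monotone trajectories of differential inclusions and functional differential inclusions with memory*, Israel J. Math. **39** (1981), 83–100.
8. M. Hamamdjiev, M. Ivanov and N. Zlateva, *A primal approach to the Clarke–Ledyaev inequality*, arXiv:2412.15640.
9. H. Hermes, *On continuous and measurable selections and the existence of solutions of generalized differential equations*, Proc. Amer. Math. Soc. **29** (1971), 535–542.
10. P. Holický, J. Malý, C. E. Weil and L. Zajíček, *A note on the gradient problem*, Real Anal. Exchange **22** (1996/97), 225–235.
11. Y. Katznelson and K. Stromberg, *Everywhere differentiable, nowhere monotone, functions*, Amer. Math. Monthly **81** (1974), 349–354.
12. I. Kupka, *Continuous selections for Lipschitz multifunctions*, Acta Math. Univ. Comenian. **74** (2005), no. 1.
13. Yu. S. Ledyaev and Q. J. Zhu, *Multidirectional mean value inequalities and weak monotonicity*, J. London Math. Soc. **71** (2005), 187–202.
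14. A. Pełczyński, *A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces"*, Studia Math. **21** (1962), 371–374.
15. S. L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces*, Studia Math. **37** (1971), 173–180.
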